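\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\calclayout

\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\AAA{{\mathbf A}}
\def\PPP{{\mathbf P}}
\def\WWW{{\mathbf W}}
\def\ZZZ{{\mathbf Z}}
\def\BBBB{\mathfrak{B}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cV{{\mathcal V}}
\def\eps{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{Value iteration under convexity at nearly optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  This paper considers discounted Markov decision processes whose value
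  functions are convex in a $d$-dimensional state. Yee's convergence
  theorem for Bellman operators built from an $m$-point grid and an
  $n$-point disturbance sampling gives no rate, and one direct
  application of such an operator takes $mn$ evaluations. Under growth
  conditions which allow unbounded states, rewards and disturbances,
  grids are constructed for which the Monte Carlo fixed point has error
  $O(m^{-2/d}+n^{-1/2})$ in a weighted supremum norm. The main result is
  that the product $mn$ can be avoided: the whole value function is
  found to accuracy $\eps$ in
  $O((\eps^{-2}+\eps^{-d/2})\log^5(1/\eps))$ operations. This is optimal
  up to the logarithm. No smoothness and no transition density are
  required.
\end{abstract}

\maketitle

\noindent \textbf{Keywords.} Complexity, Convexity, Markov decision
processes, Multilevel Monte Carlo, Value iteration

\section{Introduction}

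Value iteration is the standard way to solve a discounted Markov
decision process \cite{br}. It repeatedly applies the Bellman operator
$$
(\cT v)(x)=\max_{a\in\AAA}\,(r(x,a)+\beta\cK^a v(x)),
$$
in which $r$ is the reward and $\cK^a$ averages over a random
disturbance. When the state has $d$ continuous coordinates, functions
are stored on a grid of $m$ points and the disturbance is replaced by a
sampling of $n$ points. Following the finite horizon work
\cite{hinz,yee_finite}, Yee \cite[Theorem 6]{yee} showed under convexity
assumptions that the fixed points of the resulting operators converge to
the value function uniformly on compact sets. Two questions remain.
\begin{itemize}
\item How fast is the convergence, and does it hold for Monte Carlo
  sampling when the disturbance space is not compact? The second part is
  left open in \cite{yee}.
\item What does accuracy $\eps$ cost? A convex function may need
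  $\eps^{-d/2}$ grid points and a Monte Carlo average needs $\eps^{-2}$
  samples. Pairing every grid point with every sample then costs
  $\eps^{-2-d/2}$ per iteration.
\end{itemize}

This paper answers both under explicit growth conditions on the model.
With a suitable grid, the Monte Carlo fixed point has error
$O(m^{-2/d}+n^{-1/2})$ in a weighted norm on the whole state space.
Moreover, accuracy $\eps$ is reached in
\begin{equation}\label{cost}
O\big((\eps^{-2}+\eps^{-d/2})\log^5(1/\eps)\big)
\end{equation}
operations, counting all iterations and the construction of the grid
(Theorems \ref{main} and \ref{mainMC}). Neither power of $\eps$ can be
lowered (Theorem \ref{lower}). For $d\le4$, the entire value function
thus costs no more than one Monte Carlo expectation, up to logarithms.
The growth conditions are not implied by the assumptions of \cite{yee}.
On the other hand, the properties of the function approximation and of
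the Monte Carlo kernel are proved here rather than assumed.

The statistical part of this result is routine. Consistency for
unbounded problems is studied in \cite{kr}, and central limit theorems
for compact problems in \cite{cim}. The contribution is the cost
\eqref{cost}. The closest earlier method is multilevel Monte Carlo for
parametric integrals \cite{heinrich,hs}, which uses nested regular
grids. Up to logarithms, it computes one parametric expectation at cost
$\eps^{-2}+\eps^{-d}$ for Lipschitz integrands, and at cost
$\eps^{-2}+\eps^{-d/2}$ if second derivatives are bounded. Value
functions have kinks, so only the first bound applies to them, and
\eqref{cost} improves on it for every $d\ge3$. The complexity bounds of
\cite{ct,rust} need a regular transition density, while the method of
\cite{bjkk} returns the solution at one state at a time.

The idea is as follows. The state space is covered at each scale by
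parallelepipeds on which the expected value function is nearly affine.
By convexity, the deviations of the individual samples from being affine
cannot cancel, so they are small on average. Each parallelepiped
therefore needs only a short list of samples, and this list can be
extracted from those of the previous scale.

Several ingredients are borrowed. The exponent $d/2$ is due to Dudley
\cite{dudley} and Bronshtein \cite{bronshtein}. The covers are a version
for functions of the hierarchies of Macbeath regions in \cite{adm,am}.
The lists combine sampling by sensitivity \cite{ls}, shared random
numbers \cite{bej} and the estimator of \cite{ht}. Refining the grid as
the iteration proceeds follows \cite{ct}.

Section \ref{sec_problem} states the assumptions and Section
\ref{sec_iteration} constructs the modified value iteration. Its
convergence and cost are established in Section \ref{sec_convergence},
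and the lower bound in Section \ref{sec_lower}. Section
\ref{sec_examples} checks the assumptions for perpetual Bermudan options
and linear systems, and Section \ref{sec_conclusion} closes with some
remarks.

\section{Problem setting}\label{sec_problem}

The notation follows \cite{yee}. A state is a pair $(p,z)$, with $p$ in
a finite set $\PPP$ and $z$ in an open convex set $\ZZZ\subseteq\RR^d$.
Under an action $a$ from a finite set $\AAA$, the reward is $r(p,z,a)$,
the first component moves to $p'$ with probability $\alpha^a_{p,p'}$,
and the second moves to $f(W^a,z)$. Here $f:\WWW\times\ZZZ\to\ZZZ$ is
measurable, and the disturbance $W^a$ is drawn afresh at each step from
an arbitrary measurable space $\WWW$. For a discount factor $0<\beta<1$,
put
\begin{align*}
\cK^av(p,z)&=\sum_{p'\in\PPP}\alpha^a_{p,p'}\EE[v(p',f(W^a,z))],\\
\cT v(p,z)&=\max_{a\in\AAA}\,(r(p,z,a)+\beta\cK^av(p,z)).
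\end{align*}

\begin{assumption}\label{assConvex}
  The rewards are convex in $z$. Either $f(w,\cdot)$ is affine for all
  $w$, or else the rewards are non-decreasing in $z$ and every component
  of $f(w,\cdot)$ is convex and non-decreasing for all $w$.
\end{assumption}

\begin{assumption}\label{assGrowth}
  There are a continuous $b:\ZZZ\to[1,\infty)$, a measurable
  $\Lambda:\WWW\to[1,\infty)$ and constants $c_r,c_b>0$ and
  $0\le\gamma<1$ such that, for all $p,z,a,w$,
  $$
  |r(p,z,a)|\le c_rb(z)^\gamma,\qquad b(f(w,z))\le\Lambda(w)b(z),
  $$
  and such that $\EE[\Lambda(W^a)]\le c_b$ and
  $\EE[\Lambda(W^a)^2]<\infty$.
\end{assumption}

The last assumption cuts $\ZZZ$ into boxes on which $b$ is almost
constant. Write $Q=[-1,1]^d$.

\begin{assumption}\label{assBoxes}
  There are countably many invertible affine maps $\psi_j$, numbers
  $b_j\ge1$ and a constant $\kappa\ge1$ such that the boxes $\psi_j(Q)$
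  cover $\ZZZ$, each $\psi_j(3Q)$ lies in $\ZZZ$, and
  $$
  b_j\le b\le\kappa b_j\ \text{ on }\psi_j(3Q),\qquad
  \beta\kappa c_b<1,\qquad \sum_jb_j^{-(1-\gamma)d/2}<\infty.
  $$
\end{assumption}

These assumptions are in force throughout. Let
$\|v\|_b=\sup_{p,z}|v(p,z)|/b(z)$, and let $\BBBB_b$ be the space of
measurable functions for which this norm is finite. Convergence in this
norm implies uniform convergence on compact sets. Fix $c_1>c_b$ with
$\beta\kappa c_1<1$ and set $R=c_r/(1-\beta c_1)$. Call probability
measures $(\nu^a)_{a\in\AAA}$ on $\WWW$ \emph{stable} if
$\int\Lambda\,\mathrm d\nu^a\le c_1$ for all $a$.

\begin{lemma}\label{lemmaValue}
  If the laws of the disturbances are replaced by any stable measures,
  the Bellman operator is a contraction on $\BBBB_b$ with modulus
  $\beta c_1$. Its fixed point $v$ satisfies $|v|\le Rb^\gamma$, and
  $v(p,f(w,z))$ is convex in $z$ for all $p$ and $w$.
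\end{lemma}
\begin{proof}
  Since $\Lambda^\gamma\le\Lambda$, we have $\cK^ab\le c_1b$ and
  $\cK^ab^\gamma\le c_1b^\gamma$. The first inequality gives the
  contraction. By the second, the iterates started from zero are bounded
  in absolute value by $Rb^\gamma$. By induction they are convex, and
  also non-decreasing in the second case of Assumption \ref{assConvex}.
  These properties pass to the limit and give the last claim.
\end{proof}

For the true laws, the fixed point is the value function $v^{\pi^*}$,
that is, the largest expected total discounted reward
\cite[Section 7.3]{br}.

Cost is counted in \emph{operations}. An operation is an arithmetic step
or comparison on real numbers, a memory access, an evaluation of $r$,
$f$ or $\Lambda$, or a draw of $W^a$ or of a uniform random number.
Listing the next box in increasing order of $b_j$ is also one operation,
as is finding a (measurably chosen) index $j(z)$ with
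$z\in\psi_{j(z)}(Q)$. The letters $C$ and $c$ denote positive constants
which may change from line to line. They depend only on $d$, $\beta$,
$|\PPP|$, $|\AAA|$, $c_1$ and the constants, moments and sum in the
assumptions.

\section{Modified value iteration}\label{sec_iteration}

An $n$-point sampling assigns to each action points
$w_1,\dots,w_n\in\WWW$ and positive weights $\rho_1,\dots,\rho_n$ with
sum one. Their dependence on $a$ is suppressed. Set
$$
\cK^{a,(n)}v(p,z)=\sum_{p'\in\PPP}\alpha^a_{p,p'}\sum_{i=1}^n\rho_i\,v(p',f(w_i,z)).
$$
For a stable sampling, $v^{(n),*}$ denotes the fixed point given by
Lemma \ref{lemmaValue}.

A \emph{local interpolation} is an operator
$\cS h(z)=\sum_y\omega_y(z)h(y)$, where $y$ runs over a finite set of
nodes. The weights $\omega_y(z)$ are measurable and non-negative, have
sum at most one, and vanish unless $y\in\psi_{j(z)}(3Q)$. Given one such
operator for each $p$ and $a$, with $O(m)$ nodes in all, define
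\begin{equation}\label{modBell}
\cT^{(m,n)}v(p,z)=\max_{a\in\AAA}\big(\cS_{p,a}r(p,z,a)+\beta\,\cS_{p,a}\cK^{a,(n)}v(p,z)\big).
\end{equation}
This has the form used in \cite{yee}, except that $\cS_{p,a}$ need not
preserve convexity. As usual for averaging schemes \cite{gordon}, the
bound $\|\cS h\|_b\le\kappa\|h\|_b$ makes \eqref{modBell} a contraction
with modulus $\beta\kappa c_1$ when the sampling is stable. Its unique
fixed point $v^{(m,n),*}$ therefore satisfies
\begin{equation}\label{residual}
\|v^{(m,n),*}-v^{(n),*}\|_b\le
\frac{\|\cT^{(m,n)}v^{(n),*}-v^{(n),*}\|_b}{1-\beta\kappa c_1}.
\end{equation}

The rest of this section shows how to choose the nodes, and how to
evaluate an average at all of them, inside a single box. Let
$\varphi_1,\dots,\varphi_n$ be convex functions on $3Q$ with
$|\varphi_i|\le2^{-8}$. Let $\mu_1,\dots,\mu_n$ be positive with sum
one, and put $F=\sum_i\mu_i\varphi_i$. Outside $2Q$, redefine $F$ as the
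supremum of its tangent planes at points of $2Q$. Then $F$ is convex and
$1$-Lipschitz on $\RR^d$.

\subsection{Flat regions}

Write $\Delta_uh(x)=h(x+u)+h(x-u)-2h(x)$ and $G(x)=F(x)+|x|^2$, and
define
$$
B(x,t)=\{u\in\RR^d:\Delta_uG(x)\le t\}.
$$
The function $u\mapsto\Delta_uG(x)$ is convex and even, and vanishes at
zero. Hence $B(x,t)$ is a symmetric convex body and
\begin{equation}\label{scaling}
B(x,t)\subseteq B(x,st)\subseteq sB(x,t)\qquad\text{for }s\ge1.
\end{equation}
For $t\le1$, it contains the ball of radius $t/4$ and lies in the ball
of radius $\sqrt t$, because $2|u|^2\le\Delta_uG(x)\le2|u|+2|u|^2$.

\begin{lemma}\label{lemmaShift}
  If $y-x\in\frac18B(x,t)$, then $B(x,t)\subseteq4B(y,t)$ and
  $B(y,t)\subseteq4B(x,t)$.
\end{lemma}
\begin{proof}
  Suppose at first only that $y-x\in\frac12B(x,t)$. After subtracting a
  tangent plane at $x$, we have $0\le G\le t$ on $x+B(x,t)$. For
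  $u\in\frac12B(x,t)$, this gives $\Delta_uG(y)\le2t$, and so
  $B(x,t)\subseteq4B(y,t)$ by \eqref{scaling}. Under the stated
  hypothesis, it follows that $x-y\in\frac12B(y,t)$. Now exchange $x$
  and $y$.
\end{proof}

\begin{lemma}\label{lemmaVolume}
  For $0<t\le1$,
  $\displaystyle\int_{2Q}\frac{\mathrm dy}{\vol B(y,t)}\le Ct^{-d/2}$.
\end{lemma}
\begin{proof}
  Let $\partial_tG(y)$ be the set of $\xi$ such that
  $G(y+u)\ge G(y)+\langle\xi,u\rangle-t$ for all $u$. Fix a subgradient
  $\xi_0$ of $G$ at $y$. Put $H(u)=G(y+u)-G(y)-\langle\xi_0,u\rangle$
  and $Y=\{H\le t/2\}$, and let $Y^\circ$ be the polar body of $Y$. If
  $\zeta\in Y^\circ$ and $\langle\zeta,u\rangle>1$, then $u/s$ lies on
  the boundary of $Y$ for some $s\ge\langle\zeta,u\rangle$. Convexity
  then gives $H(u)\ge st/2\ge\langle\zeta,u\rangle t/2$. Since $H\ge0$,
  it follows that $\xi_0+\frac t2Y^\circ\subseteq\partial_tG(y)$.

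  By John's ellipsoid theorem, $\vol(X)\vol(X^\circ)\ge c$ for symmetric
  convex bodies $X$, and $\vol(X-X)\le C\vol(X)$ for all convex bodies.
  Now $B(y,t)$ contains $Y\cap(-Y)$, whose polar lies in
  $Y^\circ-Y^\circ$. Therefore
  \begin{equation}\label{polar}
  1/\vol B(y,t)\le C\vol(Y^\circ)\le Ct^{-d}\vol\partial_tG(y).
  \end{equation}

  It remains to bound the volume of the set of pairs $(y,\xi)$ with
  $y\in2Q$ and $\xi\in\partial_tG(y)$. Following Minty \cite{minty},
  pass to the variables $(y,\chi)$ with $\chi=y+\xi$. This preserves
  volume. Taking unit vectors $u$ in the definition of $\partial_tG(y)$
  shows that $|\chi|\le C$. Let $x=x(\chi)$ minimize
  $G(x)+|x-\chi|^2/2$, so that $\chi-x$ is a subgradient of $G$ at $x$.
  Adding the inequalities
  $$
  G(x)\ge G(y)+\langle\chi-y,x-y\rangle-t,\qquad
  G(y)\ge G(x)+\langle\chi-x,y-x\rangle
  $$
  gives $|y-x(\chi)|^2\le t$. So the set has volume at most $Ct^{d/2}$,
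  and integrating \eqref{polar} finishes the proof.
\end{proof}

\subsection{Choice of grid}

Fix
$$
J=128d,\qquad D=2^{d+2}J^2,\qquad t_k=D^{-k}/16,\qquad Q_k=(1+\sqrt{t_k})Q.
$$

\begin{defn}
  A cell of level $k\ge0$ is a set $V=x+\bar V$, where $x\in Q_k$ and
  $\bar V$ is a linear image of $Q$ with
  $$
  \tfrac1{64d}B(x,t_k)\subseteq\bar V\subseteq\tfrac18B(x,t_k).
  $$
  Write $V(s)=x+s\bar V$, and call $V(1/2)$ the core of $V$.
\end{defn}

All cells lie in $2Q$, and cells of level $k+1$ lie in $Q_k$. By Lemma
\ref{lemmaShift}, every point $y$ of a cell $V$ of level $k$ satisfies
\begin{equation}\label{shape}
\tfrac1{2J}B(y,t_k)\subseteq\bar V\subseteq\tfrac12B(y,t_k).
\end{equation}
If $V$ meets a cell $V'$ of level $k$ or $k+1$, then \eqref{shape} at a
common point and \eqref{scaling} give
\begin{equation}\label{compare}
\bar V'\subseteq J\bar V,\qquad \bar V\subseteq JD\bar V'.
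\end{equation}

The grid can be built from an approximation of $F$ which need not be
convex.

\begin{theorem}\label{theoremGrid}
  Let $L\ge0$ and suppose $|\bar F-F|\le t_L/16$ on $2Q$. With
  $Ct_L^{-d/2}$ operations and evaluations of $\bar F$, one can construct
  families $\cV_0,\dots,\cV_L$ with the following properties.
  \begin{itemize}
  \item $\cV_k$ consists of at most $Ct_k^{-d/2}$ cells of level $k$,
    and their cores cover $Q_k$.
  \item Call $V\in\cV_k$ a parent of $V'\in\cV_{k+1}$, and $V'$ a child
    of $V$, if they intersect. Each cell has at most $C$ parents and
    children, and these are stored with it.
  \item Given $y\in Q$, a cell of $\cV_L$ whose core contains $y$ is
    found in $C(L+1)$ operations.
  \end{itemize}
\end{theorem}
\begin{proof}
  1) \emph{Fitting one cell.} Let $k\le L$, $x\in Q_k$, $t=t_k$ and
  $B=B(x,t)$. Suppose a matrix $T$ is known with
  $C_0^{-1}TQ\subseteq B\subseteq C_0TQ$ for a constant $C_0$. Let
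  $\Gamma$ be the set of points $u$ of the lattice
  $(8C_0)^{-1}T\mathbb Z^d$ which satisfy
  $$
  u\in C_0TQ,\qquad |u|\le\sqrt t,\qquad \Delta_u\bar F(x)+2|u|^2\le t/2.
  $$
  It is computed in constant time. Since
  $|\Delta_u\bar F(x)-\Delta_uF(x)|\le t/4$, the set $\Gamma$ lies in $B$
  and contains all lattice points of $\frac14B$. Each $u\in\frac18B$ is
  a convex combination of lattice points in
  $u+(8C_0)^{-1}TQ\subseteq\frac14B$. Hence
  $\frac18B\subseteq\conv\Gamma$.

  Let $T'$ have $d$ columns from $\Gamma$, chosen to maximize
  $|\det T'|$. Cramer's rule gives $\Gamma\subseteq T'Q$, and clearly
  $T'Q\subseteq dB$. Thus $x+(8d)^{-1}T'Q$ is a cell of level $k$.

  2) \emph{Selecting the cells.} Given $\cV_k$, split each of its cells
  into $J_0^d$ congruent parallelepipeds, where $J_0\ge8JD$ is a large
  constant. In each piece that meets $Q_{k+1}$, choose a candidate point
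  in the intersection. Go through the candidates in turn. Discard a
  candidate if it lies in $V'(1/4)$ for a cell $V'$ already placed in
  $\cV_{k+1}$. Otherwise, add a cell centred at the candidate. Step 1
  applies here, because \eqref{shape} and \eqref{scaling} show that the
  cell which produced the candidate supplies $T$.

  Any $y\in Q_{k+1}$ shares a piece of some $V\in\cV_k$ with a candidate
  $x$, and $x\in V'(1/4)$ for some $V'\in\cV_{k+1}$. By \eqref{compare},
  $y-x\in\frac2{J_0}\bar V\subseteq\frac14\bar V'$. So $y$ is in the core
  of $V'$. The family $\cV_0$ is built in the same way by splitting
  $2Q$. This works because $B(x,t_0)$ lies between two fixed balls.

  3) \emph{Counting.} Put $s=1/(8J)$. The sets $V(s)$, $V\in\cV_k$, are
  disjoint. Indeed, if $V$ was chosen before $V'$ and $V(s)$ meets
  $V'(s)$, then \eqref{compare} places the centre of $V'$ in
  $V(s+sJ)\subseteq V(1/4)$, which was excluded. By \eqref{shape}, the
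  integral of $1/\vol B(y,t_k)$ over each $V(s)$ is at least $c$. Lemma
  \ref{lemmaVolume} now bounds the size of $\cV_k$.

  By \eqref{compare}, the cells of the same or an adjacent level which
  meet $V$ lie in $V(C)$ and have volume at least $c\vol V$. The same
  disjointness shows that there are at most $C$ of them.

  4) \emph{Cost.} Store with each cell the cells of its own level that
  it meets, and its children found so far. A candidate from $V$ has to
  be tested only against the children of $V$. A new cell $V'$ is
  connected and is covered by its parents, which are closed sets. So the
  parents form a connected subgraph of the intersection graph of
  $\cV_k$, and a search from $V$ finds them in constant time. Two
  intersecting cells of $\cV_{k+1}$ share a parent, so the next
  intersection graph also takes constant time per cell. The total is
  $C\sum_{k\le L}t_k^{-d/2}\le Ct_L^{-d/2}$. To locate $y\in Q$, start in
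  $\cV_0$ and repeatedly pass to a child whose core contains $y$.
\end{proof}

\subsection{Averaging on the grid}

For a cell $V$ with centre $x$, let $g(h,V)$ be the mean of $h$ over the
$2^d$ vertices of $V$, minus $h(x)$. It equals half the mean of
$\Delta_uh(x)$ over the vertices $u$ of $\bar V$. In particular,
$g(F,V)\le t_k/2$ at level $k$. If $h$ is convex on $3Q$ and $\tau$ is a
tangent plane at $x$, then
\begin{equation}\label{gap}
0\le h-\tau\le2^dg(h,V)\quad\text{on }V,
\end{equation}
because $h-\tau$ is largest at a vertex and its vertex values sum to
$2^dg(h,V)$.

A cell need not lie inside any one of its parents. The next lemma shows
that the parents together still control it.

\begin{lemma}\label{lemmaParents}
  If $h$ is convex on $3Q$ and $V'\in\cV_{k+1}$, then
  $g(h,V')\le D\max_Vg(h,V)$, where $V$ runs over the parents of $V'$.
\end{lemma}
\begin{proof}
  Let $x$ be the centre of $V'$, let $u$ be a vertex of $\bar V'$, and
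  put $u'=u/(2J)$. Then
  $$
  \Delta_uh(x)=\sum_{|l|<2J}(2J-|l|)\,\Delta_{u'}h(x+lu').
  $$
  Each point $y=x+lu'$ lies in $V'\subseteq Q_k$, and hence in the core
  of a parent $V$. By \eqref{compare}, $y\pm u'\in V$. So \eqref{gap}
  gives $\Delta_{u'}h(y)\le2^{d+1}g(h,V)$. The coefficients sum to
  $4J^2$, whence $\Delta_uh(x)\le2D\max_Vg(h,V)$.
\end{proof}

The following theorem is the key step. In \eqref{noamp}, the error of
the input appears with coefficient exactly one. This is what allows the
procedure to be iterated for every discount factor.

\begin{theorem}\label{theoremAverage}
  Fix $0<\theta\le1$, on which constants may now depend. Let
  $0\le\eta'\le\eta$, $0<\eta<2^{-8}$ and $0<\delta<1/2$. Suppose given
  functions satisfy $|\tilde\varphi_i-\varphi_i|\le\eta'$ and
  $|\bar F-F|\le\eta$ on $2Q$. Let $U_1,\dots,U_n$ be independent and
  uniform on $[0,1]$, and suppose the indices have been sorted by
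  $U_i/\mu_i$. With probability at least $1-\delta$, a procedure using
  $$
  C\eta^{-d/2}\,n^{(1-d/4)^+}\log^4\frac1{\eta\delta}
  $$
  operations and evaluations of $\tilde\varphi_i$ and $\bar F$ returns
  the following.
  \begin{itemize}
  \item An interpolation $\cI$, forming convex combinations of values at
    $C\eta^{-d/2}$ nodes in $2Q$, with $|\cI F-F|\le\theta\eta/2$ on $Q$.
  \item A function $\widehat F$, stored in $C\eta^{-d/2}$ numbers and
    evaluated in $C\log(1/\eta)$ operations, with
    \begin{equation}\label{noamp}
    |\widehat F-F|\le\eta'+\theta\eta\quad\text{on }Q.
    \end{equation}
  \end{itemize}
\end{theorem}
\begin{proof}
  1) \emph{Nodes.} Let $L$ be the largest index with $t_L\ge16\eta$, and
  apply Theorem \ref{theoremGrid}. Let $V\in\cV_L$. In coordinates which
  turn $V$ into $Q$, \eqref{gap} and convexity show that $F-\tau$ is
  $C\eta$-Lipschitz on the core. Multilinear interpolation reproduces
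  affine functions. So, on a regular subdivision of the core into a
  large constant number of pieces, it approximates $F$ within
  $\theta\eta/2$. Together with point location, this defines $\cI$.
  Nothing so far depends on the $U_i$.

  Put $\tilde F=\sum_i\mu_i\tilde\varphi_i$. It suffices to estimate
  $\tilde F$ within $\theta\eta/2$ at every node. The interpolant
  $\widehat F$ of these estimates then satisfies \eqref{noamp}.

  2) \emph{Lists.} For $V\in\cV_k$, put
  $\sigma_i(V)=t_k+g(\tilde\varphi_i,V)$. Since $2\eta\le t_k/8$,
  \begin{equation}\label{sigma}
  \tfrac78t_k\le\sigma_i(V)-g(\varphi_i,V)\le\tfrac98t_k,
  \qquad\sum_i\mu_i\sigma_i(V)\le2t_k.
  \end{equation}
  For a number $M$ chosen below, define
  $$
  \cL(V)=\{i:U_i\le M\mu_it_k\sigma_i(V)\}.
  $$
  For a fixed cell, the indices belong to this list independently, with
  probabilities $\pi_i(V)=\min\{1,M\mu_it_k\sigma_i(V)\}$. By Lemma
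  \ref{lemmaParents} and \eqref{sigma}, every $V'\in\cV_{k+1}$ satisfies
  $\sigma_i(V')\le D\max_V\sigma_i(V)$, the maximum being over its
  parents. As $t_{k+1}=t_k/D$,
  \begin{equation}\label{nested}
  \cL(V')\subseteq\bigcup_{V\text{ a parent of }V'}\cL(V).
  \end{equation}
  Thus $\cL(V')$ is found exactly by merging the sorted lists of the
  parents and testing each entry. The lists of level zero are found in
  the same way from the root list $\{i:U_i\le M\mu_i\}$, which contains
  them because $t_0\sigma_i(V)\le1$. The root list is an initial segment
  of the sorted indices.

  3) \emph{One estimate.} Let $V\in\cV_k$ and $y\in V$, and let $\cI_V$
  be multilinear interpolation from the vertices of $V$. By \eqref{gap}
  and \eqref{sigma}, the numbers
  $s_i=\cI_V\tilde\varphi_i(y)-\tilde\varphi_i(y)$ satisfy
  $|s_i|\le2^d\sigma_i(V)$. Consider
  $$
  X(V,y)=\sum_{i\in\cL(V)}\frac{\mu_is_i}{\pi_i(V)},
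  \qquad \EE[X(V,y)]=\cI_V\tilde F(y)-\tilde F(y).
  $$
  Only the terms with $\pi_i(V)<1$ are random. They are bounded by
  $2^d/(Mt_k)$, and their variances sum to at most
  $$
  \sum_i\frac{\mu_i^2\,4^d\sigma_i(V)^2}{M\mu_it_k\sigma_i(V)}\le\frac{2\cdot4^d}M.
  $$
  By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,
  \begin{equation}\label{bernstein}
  |X(V,y)-\EE[X(V,y)]|\le2^{d+1}\sqrt{\frac\lambda M}+\frac{2^d\lambda}{Mt_k}.
  \end{equation}
  The same formula on the root list, with $s_i=\tilde\varphi_i(y)$ and
  with $t_k$ and $\sigma_i$ replaced by one, estimates $\tilde F(y)$
  itself and obeys the same bound. Choose
  $$
  \lambda=\log\frac{C\eta^{-d/2}}\delta,\qquad
  M=\frac{C\lambda(L+2)^2}{\theta^2\eta^2}
  $$
  with $C$ large. Then the right side of \eqref{bernstein} is at most
  $\theta\eta/(2L+4)$.

  4) \emph{All estimates.} Estimate $\tilde F$ at the vertices of level
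  zero from the root list. For a vertex $y$ of a cell of the next level,
  take a parent $V$ containing $y$, interpolate the estimates at the
  vertices of $V$, and subtract $X(V,y)$. Continue through all levels.
  Finally, treat each node of $\cI$ in the same way, using its own cell
  in $\cV_L$.

  There are at most $C\eta^{-d/2}$ pairs $(V,y)$, and they do not depend
  on the $U_i$. So \eqref{bernstein} holds for all of them with
  probability at least $1-\delta/2$. Convex combinations do not enlarge
  errors, and there are $L+2$ stages. Hence every node has error at most
  $\theta\eta/2$.

  5) \emph{Cost.} By \eqref{sigma}, a list of level $k$ has mean size at
  most $2Mt_k^2$, and $Mt_k^2\ge\lambda$. By Chernoff's bound, its size
  exceeds $5Mt_k^2$ with probability at most $e^{-\lambda}$. The same
  holds for the root list with $t_k$ replaced by one. Outside a further
  event of probability $\delta/2$, the total cost is therefore at most
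  $$
  C\sum_{k=0}^Lt_k^{-d/2}\min\{n,Mt_k^2\}.
  $$
  If $d\ge4$, each term is at most $M\eta^{2-d/2}$. If $d<4$, each term
  is at most $n^{1-d/4}M^{d/4}$. Since $L+2$ and $\lambda$ are at most
  $C\log(1/(\eta\delta))$, the stated bound follows.
\end{proof}

\section{Convergence}\label{sec_convergence}

\subsection{Disturbance sampling}

The quality of a sampling is measured on the single function
$v^{\pi^*}$, through
$$
\cE_n=\max_{a\in\AAA}\|\cK^{a,(n)}v^{\pi^*}-\cK^av^{\pi^*}\|_b.
$$
For a stable sampling, the contraction in Lemma \ref{lemmaValue} gives
\begin{equation}\label{perturb}
\|v^{(n),*}-v^{\pi^*}\|_b\le\cE_n/(1-\beta c_1).
\end{equation}
\emph{Monte Carlo sampling} gives equal weights to the first $n$ terms
of a sequence of independent copies of $W^a$.

\begin{lemma}\label{lemmaSampling}
  If a sequence of stable samplings satisfies
  $\cK^{a,(n)}v^{\pi^*}\to\cK^av^{\pi^*}$ pointwise for all $a$, then
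  $\cE_n\to0$. For Monte Carlo sampling,
  $$
  \EE[\cE_n^2]\le C/n,\qquad\PP(\text{the sampling is not stable})\le C/n.
  $$
  Almost surely, it is stable for all large $n$ and $\cE_n\to0$.
\end{lemma}
\begin{proof}
  Fix $a$, and let $\cH$ consist of the functions
  $$
  w\mapsto b_j^{-1}\sum_{p'\in\PPP}\alpha^a_{p,p'}v^{\pi^*}(p',f(w,\psi_j(x))),
  $$
  for all $p$, all $j$ and $x\in Q$. The contribution of $a$ to $\cE_n$
  is at most the largest integration error of the sampling over $\cH$.
  The displayed expression is convex in $x\in3Q$, and bounded there by
  $\kappa Rb_j^{\gamma-1}\Lambda(w)$. So it is
  $\kappa R\Lambda(w)$-Lipschitz in $x\in Q$.

  Let $0<s<1$. By Assumption \ref{assBoxes}, at most $Cs^{-d/2}$ boxes
  have $b_j^{\gamma-1}>s$. Use an $s$-net of $Q$ for each of these, and
  the zero function for all the others. This gives $Cs^{-3d/2}$
  functions such that every member of $\cH$ is pointwise within
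  $s\kappa R\Lambda$ of one of them. If the samplings are stable and
  their integrals of these finitely many functions converge, for each
  $a$, then $\limsup\cE_n\le2s\kappa Rc_1$. This proves the first claim
  and, with the strong law of large numbers, the last.

  A standard maximal inequality \cite[Theorem 2.14.1]{vw} applies to any
  separable class with envelope $\bar h$ whose $L^2(\nu)$ covering
  numbers at radius $s\|\bar h\|_{L^2(\nu)}$ are bounded by a fixed
  polynomial in $1/s$, for all finitely supported $\nu$. It bounds the
  mean square of the largest error of the sample mean by
  $C\,\EE[\bar h(W^a)^2]/n$. The class $\cH$ is separable by continuity
  in $x$, and we may take $\bar h=\kappa R\Lambda$. Finally, the bound
  on the probability of instability is Chebyshev's inequality.
\end{proof}

\subsection{Convergence of fixed points}

The main theorem applies to any stable sampling, random or not.

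\begin{theorem}\label{main}
  Let $m,n\ge2$ and $0<\delta<1/2$, and let a stable $n$-point sampling
  be given. There is a randomized algorithm which performs at most
  $$
  C\big(n+m\,n^{(1-d/4)^+}\big)\log^5(mn/\delta)
  $$
  operations and, with probability at least $1-\delta$, returns local
  interpolations with at most $Cm$ nodes and a function $\widehat v$
  such that
  $$
  \|v^{(m,n),*}-v^{\pi^*}\|_b+\|\widehat v-v^{\pi^*}\|_b\le C\,(m^{-2/d}+\cE_n).
  $$
  The function $\widehat v$ is stored in $Cm$ numbers. It is evaluated
  at any state in $C\log m$ operations, without further use of $r$ or
  $f$.
\end{theorem}
\begin{proof}
  Put $q^*(p,z,a)=r(p,z,a)+\beta\cK^{a,(n)}v^{(n),*}(p,z)$, so that
  $v^{(n),*}=\max_aq^*$ and $|q^*|\le Rb^\gamma$. Fix $\theta\in(0,1]$
  with $\bar\beta:=(\beta+\theta)\kappa c_1<1$, and let
  $e_l=R\bar\beta^{\,l}$. Starting from $q_0=0$, we construct functions
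  $q_l$ with
  \begin{equation}\label{induction}
  |q_l(p,z,a)-q^*(p,z,a)|\le e_lb(z)\qquad\text{for all }p,z,a.
  \end{equation}

  1) \emph{One iteration.} Assume \eqref{induction}, and fix $p$, $a$
  and a box $j$. Set
  $$
  \bar\Lambda=\sum_i\rho_i\Lambda(w_i),\qquad
  \mu_i=\frac{\rho_i\Lambda(w_i)}{\bar\Lambda},\qquad
  N_j=\frac{2^8\kappa Rb_j^\gamma}\beta,\qquad
  \eta_j=\frac{e_l\kappa b_j}{N_j}.
  $$
  Note that $1\le\bar\Lambda\le c_1$. For $x\in3Q$ and $z=\psi_j(x)$,
  define
  $$
  \varphi_i(x)=\frac1{\Lambda(w_i)N_j}\Big(r(p,z,a)+
  \beta\sum_{p'\in\PPP}\alpha^a_{p,p'}v^{(n),*}(p',f(w_i,z))\Big).
  $$
  By Lemma \ref{lemmaValue} and $c_r+\beta R\le R$, these functions are
  convex and $|\varphi_i|\le2^{-8}\beta$. On $2Q$, their average is
  $F(x)=q^*(p,z,a)/(\bar\Lambda N_j)$.

  Define $\tilde\varphi_i$ by writing $\max_{a'}q_l(\cdot,\cdot,a')$ in
  place of $v^{(n),*}$, and put $\bar F(x)=q_l(p,z,a)/(\bar\Lambda N_j)$.
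  Then \eqref{induction} and Assumptions \ref{assGrowth} and
  \ref{assBoxes} give
  $$
  |\tilde\varphi_i-\varphi_i|\le\beta\eta_j,\qquad|\bar F-F|\le\eta_j\qquad\text{on }2Q.
  $$
  Call the box \emph{active} if $\eta_j<2^{-8}$. On an active box, obtain
  $\widehat F$ from Theorem \ref{theoremAverage} with $\eta=\eta_j$ and
  $\eta'=\beta\eta_j$. On the other boxes, set $\widehat F=0$, which has
  error at most $2^{-8}\beta\le\beta\eta_j$. In both cases,
  $|\widehat F-F|\le(\beta+\theta)\eta_j$ on $Q$. For the states with
  $j(z)=j$, set
  $$
  q_{l+1}(p,z,a)=\bar\Lambda N_j\widehat F(\psi_j^{-1}(z)).
  $$
  Its error is at most
  $\bar\Lambda(\beta+\theta)e_l\kappa b_j\le e_{l+1}b(z)$, as required.

  2) \emph{Error.} Stop at the first $l\ge1$ with $e_l\le m^{-2/d}$ and
  put $\widehat v=\max_aq_l$. Then $\|\widehat v-v^{(n),*}\|_b\le e_l$.
  Let $\cS_{p,a}$ be given by the interpolations $\cI$ of the last
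  iteration on its active boxes, and by zero on the others. The bounds
  $|\cI F-F|\le\theta\eta_j$ on the former and $|F|\le\beta\eta_j$ on the
  latter give $|\cS_{p,a}q^*-q^*|\le e_lb$. Since $\cS_{p,a}$ is linear,
  $$
  \|\cT^{(m,n)}v^{(n),*}-v^{(n),*}\|_b\le e_l.
  $$
  The error bound now follows from \eqref{residual} and \eqref{perturb}.

  3) \emph{Probability and cost.} In the iteration which starts from
  $q_l$, Assumption \ref{assBoxes} gives
  \begin{equation}\label{sumboxes}
  \sum_j\eta_j^{-d/2}\le Ce_l^{-d/2}.
  \end{equation}
  There are at most $C\log m$ iterations, and the right sides of
  \eqref{sumboxes} form a geometric series with sum at most $Cm$. So
  Theorem \ref{theoremAverage} is called at most $Cm$ times, always with
  $\eta_j\ge cm^{-2/d}$. Allow each call a failure probability of
  $\delta/(Cm)$.

  In each iteration and for each action, draw new $U_1,\dots,U_n$ and
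  sort the indices once. The weights $\mu_i$ do not depend on $p$ or
  $j$, so all calls for that action can share this order. The inputs of
  these calls are determined by earlier iterations. Conditioning on
  those and taking a union bound shows that all calls succeed with
  probability at least $1-\delta$.

  On this event, \eqref{sumboxes} shows that each $q_l$ is stored in
  $Cm$ numbers. With the active boxes kept in a search tree, it is
  evaluated in $C\log m$ operations, and so are $\tilde\varphi_i$ and
  $\bar F$. The calls therefore cost at most
  $Cm\,n^{(1-d/4)^+}\log^5(m/\delta)$ in total, and sorting costs
  $Cn\log n\log m$. The algorithm is halted if it exceeds this budget.
\end{proof}

\begin{theorem}\label{mainMC}
  Use Monte Carlo sampling in Theorem \ref{main}, and take
  $\cS_{p,a}=0$ and $\widehat v=0$ if the sampling is not stable. With
  the same bound on the cost, and with probability at least $1-\delta$,
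  $$
  \|v^{(m,n),*}-v^{\pi^*}\|_b+\|\widehat v-v^{\pi^*}\|_b
  \le C\big(m^{-2/d}+(\delta n)^{-1/2}\big).
  $$
  In particular, for $0<\eps<1/2$, the bound
  $\|\widehat v-v^{\pi^*}\|_b\le\eps$ is achieved with probability at
  least $2/3$ using $C\eps^{-2}$ draws of the disturbance and
  $$
  C\,(\eps^{-2}+\eps^{-d/2})\log^5(1/\eps)
  $$
  operations. The output is stored in $C\eps^{-d/2}$ numbers.
\end{theorem}
\begin{proof}
  Apply Theorem \ref{main} with $\delta/3$. By Lemma \ref{lemmaSampling},
  $\cE_n\le C(\delta n)^{-1/2}$ outside an event of probability
  $\delta/3$. If $\delta n$ exceeds a suitable constant, instability
  also has probability at most $\delta/3$. Otherwise, the asserted bound
  is at least $2R$ for large $C$, and so it holds for an unstable
  sampling too. For the second part, take $\delta=1/3$,
  $n=\lceil C\eps^{-2}\rceil$ and $m=\lceil C\eps^{-d/2}\rceil$. Then
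  $mn^{1-d/4}\le C\eps^{-2}$ when $d\le4$.
\end{proof}

The conclusion of \cite[Theorem 6]{yee} follows in a stronger form. Let
$m_n\to\infty$, and take $\delta=n^{-2}$ in Theorem \ref{main}. By Lemma
\ref{lemmaSampling} and the Borel--Cantelli lemma,
$\|v^{(m_n,n),*}-v^{\pi^*}\|_b\to0$ almost surely. This holds for Monte
Carlo sampling on any $\WWW$. It also holds for partition samplings and
local averages whenever they are stable and satisfy the pointwise
convergence in Lemma \ref{lemmaSampling}.

\section{Lower bound on the cost}\label{sec_lower}

Consider randomized algorithms which learn the reward by evaluating it
and the law of the disturbance by drawing from it, and which then output
a function. Two classical arguments, a two-point test and a hidden bump
of the kind used in \cite{bronshtein}, show that both terms of
\eqref{cost} are needed.

\begin{theorem}\label{lower}
  For each $d$ and $\beta$, there is a class of problems satisfying
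  Assumptions \ref{assConvex}--\ref{assBoxes} with common constants for
  which the following holds for all small $\eps$. Suppose that, on each
  problem in the class, an algorithm approximates $v^{\pi^*}$ within
  $\eps$ on $Q$ with probability at least $2/3$. Then, in the worst
  case, it makes at least $c\eps^{-2}$ draws and at least $c\eps^{-d/2}$
  evaluations of the reward.
\end{theorem}
\begin{proof}
  Let $\PPP$ and $\AAA$ be singletons, $\ZZZ=\RR^d$, $\WWW=\{0,1\}$ and
  $f(w,z)=(w,0,\dots,0)$. Allow any law of $W$ and any convex $r$ with
  $0\le r(z)\le1+|z|^2$. The assumptions hold with
  $b(z)=\max\{1,|z|\}^4$, $\gamma=1/2$, $\Lambda=1$ and the boxes of
  Section \ref{sec_linear}. Moreover,
  $$
  v^{\pi^*}(z)=r(z)+\frac\beta{1-\beta}\EE[r(W,0,\dots,0)].
  $$

  1) Take $r(z)=|z|^2$, and let $\PP(W=1)$ be either $1/2$ or
  $1/2+3\eps(1-\beta)/\beta$. The two value functions differ by $3\eps$,
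  so the algorithm distinguishes the two laws with probability at least
  $2/3$. Their relative entropy is at most $C\eps^2$. By Pinsker's
  inequality, at least $c\eps^{-2}$ draws are needed.

  2) Take $W=0$. Choose $N\ge c\eps^{-d/2}$ disjoint balls of radius
  $\sqrt{3\eps}$ in $Q\setminus\{0\}$. For each centre $y$, the reward
  $$
  r_y(z)=\max\{|z|^2,\;2\langle y,z\rangle-|y|^2+3\eps\}
  $$
  is convex and equals its own value function. It agrees with $|z|^2$
  outside the ball, and exceeds it by $3\eps$ at $y$. Run an algorithm
  with at most $T$ evaluations on the reward $|z|^2$. Some ball, with
  centre $y$ say, is visited with probability at most $T/N$. When it is
  not visited, the same random numbers give the same output for $r_y$,
  and this output is wrong for one of the two problems. Hence
  $1-T/N\le2/3$.
\end{proof}

\section{Examples}\label{sec_examples}

\subsection{Perpetual Bermudan options}

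Let $\ZZZ=(0,\infty)^d$ and $f(w,z)=(w_1z_1,\dots,w_dz_d)$, where $W$ is
jointly lognormal with any correlation. The discrete component records
whether the option has been exercised. The payoff may be any bounded
convex function, such as a put on a basket or on the cheapest asset. The
case $d=1$ includes the option treated in \cite{yee}.

Take $\gamma=0$, $b(z)=\max_i\max\{z_i,1/z_i\}^s$ and $\Lambda(w)=b(w)$.
As $s\downarrow0$, $\EE[\Lambda(W)]\to1$, so $\beta c_b<1$ for a small
$s>0$. Let the boxes be products of intervals
$[(1+h)^{k_i},(1+h)^{k_i+1}]$ with $k\in\mathbb Z^d$ and $0<h<1$. One
may take $\kappa=((1+2h)/(1-h))^s$, and then $\beta\kappa c_b<1$ for
small $h$. The numbers $b_j$ grow geometrically in $\max_i|k_i|$, so the
sum in Assumption \ref{assBoxes} is finite. Theorem \ref{mainMC} applies
without any truncation of the lognormal law.

\subsection{Linear systems}\label{sec_linear}

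Let $\ZZZ=\RR^d$ and $f(w,z)=A(w)z+u(w)$ with $\|A(w)\|\le1$. Suppose
that the rewards are convex and of size $O(1+|z|^s)$ for some $s\ge0$,
and that $\EE[|u(W^a)|^{2s'}]<\infty$ for some $s'>s$. Take
$$
\gamma=s/s',\qquad b(z)=(1+|z|/N)^{s'},\qquad\Lambda(w)=(1+|u(w)|/N)^{s'}.
$$
Then $\beta c_b<1$ for large $N$. Cut each axis at the points
$\pm((1+h)^k-1)$, $k\ge0$, and use the resulting products as boxes. As
before, $\kappa\to1$ when $h\to0$ and the numbers $b_j$ grow
geometrically, so Assumption \ref{assBoxes} holds.

\section{Final thoughts}\label{sec_conclusion}

Under convexity, the cost of representing the value function and the
cost of averaging over the disturbance add instead of multiplying.
Convexity is used only for the exact solutions $v^{\pi^*}$ and
$v^{(n),*}$. The computed iterates need not be convex, and the monotone
sequences of bounds in \cite{yee} are not reproduced here.

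The optimality concerns the dependence on $\eps$ for fixed $d$ and
$\beta$. The constants in the proofs are large and grow rapidly with
$d$, and no numerical performance is claimed. It remains open which
logarithmic factors are necessary, and whether the factor $n^{1-d/4}$ in
Theorem \ref{main} can be removed for $d\le3$ when $n$ is much smaller
than $m^{4/d}$.

\end{document}
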